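# A Local Limit Theorem for the Kernel Locations in the Gaussian Convolution Sieve

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This paper concerns the locations and weights that maximum likelihood gives to the kernels of a density estimator. Let $x_1,\dots,x_n$ be a random sample from a density $\alpha_0$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. The convolution sieve of Geman [3] and Geman and Hwang [4] consists of all mixtures $\varphi_\sigma*F$, with a width $\sigma=\sigma_n$ that tends to zero. Geman and McClure ([3], Proposition 1) showed that the likelihood is maximized by a finite mixture,

$$\hat\alpha_n(x)=\sum_j p_j\,\varphi_\sigma(x-y_j), \tag{I.1}$$

with at most $n$ terms. The maximizer is unique (Lindsay [12]). I will call the distinct points $y_j$ its *sites*. Experimenting with $n$ equally weighted kernels, Geman found that they tend to merge into far fewer. His report leaves open where they go.

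The question is answered here near any point $x_0$ at which $\alpha_0$ is positive and smooth. The width must satisfy $n\sigma\to\infty$ and must decrease at least as fast as a power of $n$ determined by the smoothness. Put $N=n\sigma\alpha_0(x_0)$, and define $\Omega>1$ and $h$ by

$$N\Omega e^{-\Omega^2}=1,\qquad h=2\pi\sigma/\Omega . \tag{I.2}$$

Thus $\Omega^2=\log N+\frac12\log\log N+o(1)$. We will see that the sites near $x_0$ form, in the limit, a lattice of spacing $h$ with a uniformly distributed offset. Over stretches of about $\log N$ sites the offset drifts. The drift converges, away from a discrete exceptional set, to a random analytic function whose law does not depend on $\alpha_0$, $x_0$ or $\sigma_n$. This function solves a nonlinear boundary value problem with white noise data. From it we obtain the limit laws of the individual sites, gaps and weights, and of the fitted mixing distribution at a point.

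For estimators defined by shape restrictions, such limit theorems are classical: see Prakasa Rao [16] for monotone densities and Groeneboom, Jongbloed and Wellner [8] for convex ones. The estimator (I.1), which for fixed $\sigma$ goes back to Kiefer and Wolfowitz [11], has been studied mainly through inequalities. Rates for the fitted density are in [5] and [6], and local rates in Han, Martínez León and Qian [9]. Polyanskiy and Wu [15] bounded the number of sites by counting zeros of an entire function; for bounded data their bound is $O(\sigma^{-2})$. Han, Shen and Wu [10] found the sharp order at fixed width when the sites are confined to a cube. Polyanskiy and Sellke [14] proved that the solution is generically nondegenerate. The order $\sigma/\sqrt{\log N}$ of the spacing is suggested by the approximation theory of Ma, Wu and Yang [13]. I know of no earlier limit law for the individual sites when their number grows with $n$.

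Section II describes the limit process and section III the estimator. Section IV returns to equal weights. All proofs are in the Appendix.

## II. The Limit Process

### A. A Heuristic

Take $\sigma$ as the unit of length, so that there are about $N$ observations per unit near $x_0$. Convolution damps the frequency $\omega$ by the factor $e^{-\omega^2/2}$. Well below the frequency $\Omega$, a very small change in $F$ will reproduce the sampling noise. Well above it, no change will. The constraint $F\ge0$ should therefore matter only in a narrow band of frequencies $\omega=\Omega+\xi/\Omega$.

Let $a(s)$ be the local Fourier coefficient of $F$, at frequency $\Omega$ and position $\Omega s$, divided by the local mass. Positivity gives $|a|\le1$, and equality requires that the mass sit on a lattice. Within the band the damping is proportional to $e^{-\xi}$, and multiplying a Fourier transform by $e^{-\xi}$ replaces $a(s)$ by $a(s+i)$. So we should be looking for the least squares fit of $a(s+i)$ to white noise, subject to $|a(s)|\le1$.

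If $b$ is the Lagrange multiplier, the conditions for a minimum read as follows. The functions $a$ and $b$ are analytic in the strip $0<\operatorname{Im}w<1$. On the upper edge $a+\bar b$ is white noise, and on the lower edge $|a|\le 1$ and $ab=|b|$. (A deterministic problem of this type, on the circle, is studied in [1].)

### B. Existence and Uniqueness

Let $S$ be a two-sided complex Brownian motion with $E|S(s)|^2=|s|$, and write $W(\psi)=\int\psi\,dS=-\int S\psi'$. A *solution* for $W$ is a pair of measurable functions on the real line such that, almost everywhere,

$$|a|\le1,\qquad ab=|b|,\qquad b(s)=O(e^{|s|/2}), \tag{II.1}$$

and such that

$$\int\psi(s-i)\,a(s)\,ds+\int\psi(s+i)\,\overline{b(s)}\,ds=W(\psi) \tag{II.2}$$

whenever $\psi(w)=\exp\{-(w-t)^2/2-i\xi w\}$ with $t$ and $\xi$ real.

**Theorem 1.** With probability one there is exactly one solution. It has the form
$$a=e^{i\Theta},\qquad b=\lambda e^{-i\Theta},$$
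where $\Theta$ and $\lambda\ge0$ are real analytic and $\lambda\not\equiv0$. Furthermore:

(a) the process $(e^{i\Theta},\lambda)$ is stationary;

(b) $e^{i\Theta(0)}$ is uniform on the circle and independent of $(\Theta',\lambda)$, and $\Theta'(0)$ is not a.s. constant;

(c) the discrete set $\mathcal Z=\{s:\lambda(s)=0\}$ contains any given point with probability zero.

## III. The Sites and Their Weights

The assumptions are that, for some integer $r\ge1$ and some $\varepsilon>0$:

**A1.** $\alpha_0(x_0)>0$, and $\alpha_0$ and its first $r$ derivatives are bounded on a neighborhood of $x_0$.

**A2.** $n\sigma\to\infty$ and $n\sigma^{2r+1}=O(n^{-\varepsilon})$.

Nothing is assumed about $\alpha_0$ away from $x_0$. If $\alpha_0$ is infinitely differentiable near $x_0$, every width $n^{-\beta}$ with $0<\beta<1$ is allowed. The density may also vary with $n$, provided that the neighborhood, the bounds in A1, and a positive lower bound for $\alpha_0(x_0)$ do not.

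**Theorem 2.** Assume A1 and A2. The samples (one for each $n$) and $W$ can be placed on one probability space so that the following holds almost surely. For every $T$, and all large $n$, there is a real analytic function $\Theta_n$ on $[-T,T]$ with these properties.

(a) The function $\Omega^2s+\Theta_n(s)$ is increasing. The point $x_0+\sigma\Omega s$ is a site if and only if
$$\Omega^2s+\Theta_n(s)\in2\pi\mathbb Z,$$
and its weight is then
$$\frac{h\,\alpha_0(x_0)\,(1+o(\Omega^{-2}))}{1+\Theta_n'(s)/\Omega^2}.$$

(b) $e^{i\Theta_n}\to e^{i\Theta}$, with all derivatives, uniformly on compact subsets of $[-T,T]\setminus\mathcal Z$.

(c) $\int_{-T}^T|\Theta_n'|$ remains bounded as $n\to\infty$.

In this construction $S(s)$ is the limit of the centered sum of $(N\Omega)^{-1/2}e^{-i\Omega(x_k-x_0)/\sigma}$ over the observations between $x_0$ and $x_0+\sigma\Omega s$. The offset of the lattice is thus decided by the sampling noise in one narrow band of frequencies.

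**Corollary 1.** Assume A1 and A2, and number the sites so that $\cdots<y_0\le x_0<y_1<\cdots$. Let $U$ be uniform on $[0,1]$ and independent of $\Theta'(0)$. Then, jointly in distribution for any finite set of $j$,

$$\frac{y_j-x_0}{h}\to j-U,\qquad \Omega^2\Big(\frac{y_{j+1}-y_j}{h}-1\Big)\to-\Theta'(0),\qquad \Omega^2\Big(\frac{p_j}{h\alpha_0(x_0)}-1\Big)\to-\Theta'(0).$$

For fixed $T$, the number of sites within $\sigma\Omega T$ of $x_0$ is $T\Omega^2/\pi+O_P(1)$.

Notice that the error in the count stays bounded while the count grows. This would be false if the $\log\log N$ term were dropped from the spacing.

Let $\hat F_n=\sum p_j\delta_{y_j}$ be the fitted mixing distribution, and $F_n$ the empirical distribution.

**Corollary 2.** Under A1 and A2,
$$\frac{\hat F_n(x_0)-F_n(x_0)}{h\,\alpha_0(x_0)}$$
converges in distribution to the uniform law on $[-\frac12,\frac12]$.

This applies to deconvolution with small errors. Suppose that $\alpha_0=\varphi_\sigma*F_0$, where $F_0$ has a density satisfying A1. Then $F_n(x_0)-F_0(x_0)=O_P(n^{-1/2})+O(\sigma^2)$. If A2 holds and $n\sigma^2/\log n\to\infty$, it follows that

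$$\frac{\sqrt{\log n\sigma}}{\sigma}\,\big(\hat F_n(x_0)-F_0(x_0)\big)\ \to\ \text{uniform on }[-\pi F_0'(x_0),\,\pi F_0'(x_0)].$$

In this range the maximum likelihood estimator of $F_0(x_0)$ converges more slowly than $F_n(x_0)$, which ignores the errors altogether.

## IV. Equal Weights

Geman's experiments used the smaller sieve of mixtures $n^{-1}\sum_{j=1}^n\varphi_\sigma(x-y_j)$. Under the conditions below its kernels gather at the sites just described, as does the mass of any mixture that comes close to the maximum likelihood.

**Theorem 3.** Assume A1 and A2, and fix $T$ and $\eta>0$. Let $E_n$ be the set of points within $\sigma\Omega T$ of $x_0$ that are farther than $\eta h$ from every site of (I.1).

(a) Let $\Delta_n\to0$. Then $F(E_n)=o_P(\sigma\Omega)$, uniformly over all $F$ for which the log likelihood of $\varphi_\sigma*F$ is within $\Delta_n$ of the maximum.

(b) Suppose also that $\alpha_0$ vanishes outside $[0,1]$, that it lies between two positive constants on $[0,1]$, and that $n\sigma^2\to\infty$. Then a global maximizer over the equal-weight sieve has $o_P(n\sigma\Omega)$ kernels in $E_n$.

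For comparison, the number of observations within $\sigma\Omega T$ of $x_0$ has exact order $n\sigma\Omega$.

Two questions remain. I expect that $\mathcal Z$ is a.s. empty, but have not proved it. At each of its points Theorem 2 allows a bounded number of extra sites, and this is why the count in Corollary 1 is given only to within $O_P(1)$. Also, the proof does not cover a fixed width $\sigma$.

## Appendix

As in [8], the plan is to prove compactness, pass to the limit in the conditions for a maximum, and show that the limiting conditions have only one solution. Existence in Theorem 1 will come out of the proof of Theorem 2.

### II. The Limit Process

**Lemma 1.** For any right-hand side $W$, (II.1) and (II.2) have at most one solution. In particular, $W=0$ forces $a=b=0$.

*Proof:* Take two solutions, and put $v_-=a_1-a_2$ and $v_+=-\overline{(b_1-b_2)}$. Fix $t$ and let $V_\pm(s)=e^{-(s\pm i-t)^2/2}v_\pm(s)$. By (II.2), their Fourier transforms satisfy $e^{-\xi}\hat V_-(\xi)=e^{\xi}\hat V_+(\xi)$. By the Paley-Wiener theorem, $V_\pm$ are the boundary values on $\operatorname{Im}w=\pm1$ of one function in the Hardy space $H^2$ of the strip $|\operatorname{Im}w|<1$.

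Multiply that function by $e^{(w-t)^2/2}$. The result, $p$, has boundary values $v_\pm$, and so does not depend on $t$. Its restrictions to horizontal lines vary continuously in $L^2_{\rm loc}$ up to the edges, and
$$\int_{t-1}^{t+1}|p(s+i\tau)|^2ds\le Ce^{|t|}\qquad(|\tau|\le1).$$
Therefore
$$Q(w)=\int_0^1p(w+s)\,\overline{p(\bar w+s)}\,ds$$
is analytic in the strip, continuous on its closure, and $O(e^{|\operatorname{Re}w|})$. On either edge, the real part of the integrand is
$$-\operatorname{Re}(a_1-a_2)(b_1-b_2)=-|b_1|-|b_2|+\operatorname{Re}(a_1b_2+a_2b_1)\le0 .$$
Since $1<\pi/2$, the Phragmén-Lindelöf principle gives $\operatorname{Re}Q\le0$ throughout. But $Q(w)=\int_0^1|p(w+s)|^2ds$ for real $w$. Hence $p=0$. □

### III. The Sites and Their Weights

Notation:

1. From now on $x_0$ is the origin and $\sigma$ the unit of length. Write $\varphi=\varphi_1$, $L=\log N$ and $R=L^6$.
2. $X\prec Y$ means $|X|\le N^{o(1)}Y$, uniformly over the stated range. *Negligible* means $O(N^{-k})$ for every $k$. The positive constants $c$, $C$ do not depend on $n$.
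3. $\mu$ gives mass $1/N$ to each observation, $G$ gives mass $np_j/N$ to the $j$th site, and $f=\varphi*G$.
4. $D(z)=\int\varphi(x-z)f(x)^{-1}\mu(dx)-1$, an entire function.
5. $\rho(x)=\alpha_0(x_0+\sigma x)/\alpha_0(x_0)$ is the density of $E\mu$. Its Taylor polynomial of degree $r-1$ at $0$ is $q$, and $g$ is the polynomial with $\varphi*g=q$. Put $\nu=\mu-q\,dx$.
6. $H$ is the restriction of $G-g\,dy$ to $[-2R,2R]$, and $u=\varphi*H$.
7. A *packet* is a function $\psi(w)=\exp\{-(w-t)^2/2v-i\xi w\}$, with center $t$, frequency $\xi$ and variance $v\in[\frac14,4]$.
8. $S_n(s)=\sqrt{N/\Omega}\int_0^{\Omega s}e^{-i\Omega x}1_{|x|\le R}\,\nu(dx)$, and $W_n(\psi)=\int\psi\,dS_n$.
9. $\gamma=1/(5r)$ and $\delta=\gamma/50$.

Moving a little mass to a point $y$ cannot raise the likelihood, and $\int D\,dG=0$. This gives the familiar conditions [12]:

$$D\le0\ \text{ on the real line},\qquad D=D'=0\ \text{ at every site}. \tag{A.1}$$

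By A2, $\sigma^r=O(N^{-(1+\varepsilon)/2})$. Hence $\rho-q\prec N^{-(1+\varepsilon)/2}$ on $[-4R,4R]$. Also $q-1$, $g-1$ and their derivatives are $\prec N^{-1/(2r)}$ on the complex disc $|z|\le4R$.

**Lemma 2.** The samples and $S$ can be placed on one probability space so that, almost surely, $S_n\to S$ in $L^2((1+s^2)^{-2}ds)$ and, for all large $n$,

$$|\nu(I)|\le RN^{-1/2}\ \text{ for every interval } I\subset[-4R,4R],\qquad \int e^{-|x|}\mu(dx)\le R. \tag{A.2}$$

*Proof:* Condition on the number of observations in $[-4R,4R]$ and apply the Dvoretzky-Kiefer-Wolfowitz inequality. This gives $\sup_I|\nu(I)|=O_P(\sqrt{R/N})$. Since $\int e^{-|x|}\rho$ is bounded, (A.2) holds with probability tending to one.

Next, $E|S_n(s)-S_n(s')|^2\le C|s-s'|$, so $S_n$ is tight in the stated space. Its mean tends to zero, and its summands have modulus at most $(N\Omega)^{-1/2}$. Moreover
$$\Omega^{-1}\int_0^{\Omega s}\rho\to s,\qquad \Omega^{-1}\int_0^{\Omega s}e^{-2i\Omega x}\rho\to0 .$$
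By Lindeberg's theorem the limit is $S$. Apply Skorokhod's representation theorem to $S_n$ and the indicator of (A.2), and then draw each sample from its conditional law. □

Fix a sequence of samples with these properties. Lemmas 3 through 7 are deterministic. Integration by parts gives two bounds that will be used repeatedly:

$$\int_Ik\,d\nu\prec N^{-1/2}\big(\sup_I|k|+\operatorname{Var}_Ik\big)\quad\text{for } I\subset[-4R,4R], \tag{A.3}$$

$$|W_n(\psi)|\le C(1+t^2)(1+|\xi|)\quad\text{for every packet}. \tag{A.4}$$

Here $\operatorname{Var}$ denotes total variation.

The next lemma localizes the usual likelihood comparison. A related localization, for data drawn from a mixture, is in [9].

**Lemma 3.** $G$ has mass at most $C$ on each unit interval in $[-3R,3R]$, and mass at least $c$ on each interval of length $C$ in $[-R,R]$. On $[-R,R]$ we have $c\le f\le C$, and $f-q-u$ and its derivative are negligible. On $[-L^5,L^5]$,
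$$u,\ u'\prec N^{-1/2},\qquad D\prec N^{-1}.$$

*Proof:* By (A.1), the measure $\mu/f$ has bounded mass on unit intervals. At a site $y$ we have $\int\varphi(x-y)f^{-1}d\mu=1$, so $\mu/f$ gives mass at least one to $[y-C,y+C]$. Some observation there must have $f\le\mu([y-C,y+C])$. It follows that
$$G([k,k+1])\le C\mu([k-C,k+C])\quad\text{for every }k.$$
By (A.2) this is at most $C$ for $|k|\le3R$, and at most $CRe^{|k|}$ always. The upper bounds and the statement about $f-q-u$ follow.

Each unit interval in $[-2R,2R]$ has $\mu$-mass at least $\frac12$, and so contains a point where $f\ge c$. Distant sites cannot supply half of this value. Hence $G$ has mass at least $c$ within a bounded distance, and the lower bounds follow.

For the last statement we need an inequality of Bernstein type. Put $m(x)=\int_{-L}^L|u(x+t)|dt$. Then for $k=0,1$, real $x$ and complex $|\zeta|\le1/(2L)$,

$$|u^{(k)}(x+\zeta)|\le CL^{k+1}m(x)+\text{negligible}. \tag{A.5}$$

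To see this, let $\kappa(t)=e^{-t^2/2}\sin(Lt)/\pi t$. Its Fourier transform is $\Pr(|\omega+Z|\le L)$, with $Z$ standard normal. So the transform of $\varphi-\kappa*\varphi$, and its first two derivatives, are at most $Ce^{-cL^2}e^{-\omega^2/8}$. Since $|H|$ is bounded on unit intervals, $u-\kappa*u$ is negligible for $|\operatorname{Im}z|\le1$. For $|\zeta|\le1/L$ we have $|\kappa(t+\zeta)|\le CLe^{-t^2/3}$. This proves (A.5) for $k=0$, and Cauchy's estimate gives $k=1$. The same argument applies to $D=\varphi*(\mu/f-dx)$.

Now let $\ell=L^5$, $\chi(y)=e^{-y^2/2\ell^2}$, $\tilde\chi=\varphi*\chi$ and $J=\varphi*(\chi H)$. Completing the square,
$$J(x)=\tilde\chi(x)\,E\,u\Big(\frac{\ell^2x}{\ell^2+1}+\frac{iZ}{\sqrt{\ell^2+1}}\Big).$$
Since $|u(x+i\tau)|\le Ce^{\tau^2/2}$, we have $|J|\le C\tilde\chi$, and the event $|Z|>L$ contributes negligibly. For $|x|\le R$ and $|Z|\le L$, the argument of $u$ is within $2L^{-4}$ of $x$. By (A.5), up to negligible terms on $[-R,R]$,
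$$|J-\tilde\chi u|\le CL^{-2}\tilde\chi m,\qquad |J|+|J'|\le CL^2\tilde\chi m .$$
Put $\mathcal E^2=\int\tilde\chi u^2$. For $|x|\le R$ and $|t|\le L$ the ratio $\tilde\chi(x)/\tilde\chi(x+t)$ is bounded. So $\tilde\chi m^2\le CL\mathcal E^2$ on $[-R,R]$, and $\int_{-R}^R\tilde\chi m^2\le CL^2\mathcal E^2$.

Compute $\int\chi D\,dH$ in two ways, once by (A.1) and once as $\int J\,(d\mu/f-dx)$:
$$\int_{-2R}^{2R}\chi|D|g\,dy+\int_{-R}^R\frac{Ju}{f}\,dx=\int_{-R}^R\frac Jf\,d\nu+\text{negligible}.$$
Up to negligible terms, the second integral is at least $(c-C/L)\mathcal E^2$, and the third is $\prec N^{-1/2}\mathcal E$ by (A.3). Hence $\mathcal E\prec N^{-1/2}$ and $\int\chi|D|\prec N^{-1}$. The pointwise bounds now follow from (A.5). □

We next construct functions that satisfy the nonlinear conditions in (II.1) exactly. The description of an atomic measure by a level set of an inner function is due to Clark [2].

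**Lemma 4.** There are functions $a_n,b_n$, analytic and $\prec1$ on the rectangle $|\operatorname{Re}w|\le L^2$, $0\le\operatorname{Im}w\le\frac14$, such that on its real side
$$|a_n|=1,\qquad\lambda_n\equiv a_nb_n\ge0 .$$
If $a_n=e^{i\Theta_n}$ there, then Theorem 2(a) holds, and

$$N\Omega\,D(\Omega s)=-\lambda_n(s)\,\big|1-e^{i(\Omega^2s+\Theta_n(s))}\big|^2. \tag{A.6}$$

*Proof:* Let $K(z)=ie^{-z^2/L^2}/\pi z$. For $|\operatorname{Re}z|\le L^4$ and $0<\operatorname{Im}z\le\Omega/4$ define
$$M=1+\frac{K*H}{g},\qquad B=\frac{M-1}{M+1}.$$
Write $M=M_0+iM_1$, where
$$M_0(z)=1+\frac i\pi\int\frac{H(dy)}{g(y)(z-y)},\qquad M_1(z)=\frac1\pi\int\frac{e^{-(z-y)^2/L^2}g(y)/g(z)-1}{z-y}\,\frac{H(dy)}{g(y)} .$$
The real part of $M_0$ is the Poisson integral of the measure equal to $G/g$ on $[-2R,2R]$ and to Lebesgue measure elsewhere. By Lemma 3 it is at least $c\min(1,\operatorname{Im}z)$.

The function $M_1$ is analytic across the real axis and real on it. The $z$-derivative of its kernel is at most $C/(L^2+|z-y|^2)+N^{-\gamma}$, so $|M_1'|\le C/L$. Therefore $\operatorname{Re}M>0$. Also, $M$ continues meromorphically across the real axis, with $M(\bar z)=-\overline{M(z)}$. Its poles are the sites, and the residue at $y$ is $iG(\{y\})/\pi g(y)$.

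It follows that $|B|<1$ above the axis, and $B=e^{i\vartheta}$ on the axis, with $\vartheta'>0$. The sites are exactly the points where $B=1$. Comparing residues in $M=(1+B)/(1-B)$,
$$G(\{y\})=2\pi g(y)/\vartheta'(y).$$
With $z=\Omega w$, define

$$a_n(w)=e^{-i\Omega z}B(z),\qquad b_n(w)=N\Omega\,e^{i\Omega z}\frac{D(z)}{(1-B(z))^2}. \tag{A.7}$$

The double zeros in (A.1) cancel the poles, so $b_n$ is analytic. On the real axis $B/(1-B)^2=-|1-B|^{-2}$. This gives $\lambda_n\ge0$ and (A.6). Since $\vartheta(\Omega s)=\Omega^2s+\Theta_n(s)$, Theorem 2(a) follows as well.

It remains to bound $a_n$ and $b_n$. Suppose a function is analytic and at most $N^C$ on a rectangle $|\operatorname{Re}z|\le L^4$ of height at most $\Omega$, and is $\prec1$ on the top and bottom. Then it is $\prec1$ where $|\operatorname{Re}z|\le L^3$: multiply by $e^{-(z-x)^2/L^2}$ and use the maximum principle.

For $a_n$, first note that for $|x|\le L^4$ and real $\omega$,
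$$\int e^{-(y-x)^2/L^2}e^{-i\omega y}H(dy)\prec\min(1,\,N^{-1/2}e^{\omega^2/2}).$$
The first bound is immediate. For the second we may take $|\omega|\le\Omega$. The integrand is then $\varphi*k$ for a modulated Gaussian $k$ with $|k(y)|\le Ce^{\omega^2/2}e^{-(y-x)^2/L^2}$. The integral equals $\int ku$, and Lemma 3 applies.

Now use $i/(z-y)=\int_0^\infty e^{i\omega(z-y)}d\omega$. On $\operatorname{Im}z=\Omega/4$ the Gaussian factor in $K$ shifts the frequency by only $O(\Omega/L^2)$. Hence, on that line,

$$B\prec|M-1|\prec\int_0^\infty\min(1,\,N^{-1/2}e^{\omega^2/2})\,e^{-\omega\Omega/4}d\omega\prec N^{-1/4}. \tag{A.8}$$

So $a_n\prec1$ on the top and the bottom, and therefore in between.

For $b_n$, Lemma 3 and (A.3) give $D(z)\prec N^{-1/2}e^{(\operatorname{Im}z)^2/2}$ when $|\operatorname{Re}z|\le L^4$ and $|\operatorname{Im}z|\le\Omega$. Thus $N\Omega e^{i\Omega z}D(z)\prec1$ on $\operatorname{Im}z=\Omega$. The same holds on the real axis by Lemma 3, and therefore in between. Also
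$$2/|1-B|=|M+1|\le CL/|\operatorname{Im}z| .$$
This proves $b_n\prec1$ for $\operatorname{Im}z\ge\frac12$. For $|\operatorname{Im}z|\le1$ it gives $D(M+1)^2\prec N^{-1}|\operatorname{Im}z|^{-2}$. The fourth root of $|D(M+1)^2|$ is subharmonic, and averaging it over discs of radius $\frac12$ removes the singular factor. □

For $\theta$ near one, let $P_\theta$ be the operator that multiplies $e^{-i\eta w}$ by $\exp(-\theta\eta-\eta^2/2\Omega^2)$, and let $P=P_1$. Then

$$\varphi*\big[e^{-i\Omega y}\psi(y/\Omega)\big]=e^{-\Omega^2/2}e^{-i\Omega y}(P\psi)(y/\Omega). \tag{A.9}$$

Suppose that $\theta\to1$, $|j|\le2$, and $\psi$ is a packet with $v\in[\frac12,2]$ and $|\xi|\le4\delta L$. Completing the square shows that

$$P_\theta^j\psi=\beta\psi_1,\qquad|\beta|\le Ce^{-j\xi+|\xi|/10}, \tag{A.10}$$

where $\psi_1$ is a packet with the same center, variance $v+j/\Omega^2$ and frequency $\xi+O(1)$. For a fixed packet, $P_\theta^j\psi\to\psi(\cdot-ji)$.

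**Lemma 5.** Uniformly over packets with $v\in[\frac12,2]$, $|t|\le L$ and $|\xi|\le4\delta L$, and with integrals over $[-L^2,L^2]$,

$$\int(P^2\psi)\,a_n+\int\psi\,\bar b_n=W_n(P\psi)+O(N^{-\gamma/2}). \tag{A.11}$$

*Proof:* Put $\Psi(z)=e^{-i\Omega z}\psi(z/\Omega)$. The region $|\operatorname{Re}w|\ge L^2$ contributes negligibly to everything below. By the residue theorem,
$$2\int\Psi\,dH=\Big(\int_{\operatorname{Im}z=\Omega/4}-\int_{\operatorname{Im}z=-\Omega/4}\Big)\Psi\cdot(K*H)\,dz .$$
On the lower line $\Psi\prec N^{-1/4}e^{|\xi|/4}$ and $K*H\prec1$. On the upper line $\Psi\cdot(K*H)=2\psi a_ng/(1-B)$. Use (A.8) to replace $g/(1-B)$ by one, and move back to the real axis:

$$\Omega^{-1}\int\Psi\,dH=\int\psi a_n+O(N^{-\gamma}e^{|\xi|/4}). \tag{A.12}$$

Next, the conjugate of $N\int\Psi D\,dy$ is $\int\overline{\psi(\bar w)}\,b_n(1-B)^2dw$. Move up to $\operatorname{Im}w=\frac14$, use (A.8), and move back:

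$$N\int\Psi D\,dy=\int\psi\bar b_n+O(N^{-\gamma}e^{|\xi|/4}). \tag{A.13}$$

Finally, $\int\Psi D\,dy=\int(\varphi*\Psi)(d\mu/f-dx)$. On $[-L^5,L^5]$ the last measure is $(\nu-u\,dx)/f$, up to a negligible density. There $1/f-1$ and its derivative are $\prec N^{-1/(2r)}$. By (A.3), (A.9), (A.10) and Lemma 3,
$$N\int\Psi D\,dy=N\int_{-R}^R(\varphi*\Psi)\,d\nu-N\int(\varphi*\varphi*\Psi)\,dH+O(N^{-\gamma}e^{2|\xi|}).$$
By (I.2), $Ne^{-\Omega^2/2}=\sqrt{N/\Omega}$ and $Ne^{-\Omega^2}=1/\Omega$. So the first term on the right is $W_n(P\psi)$, and the second is given by (A.12) applied to $P^2\psi$. Compare with (A.13). The total error is $O(N^{-\gamma}e^{4|\xi|})$, which is $O(N^{-\gamma/2})$. □

The next lemma will be applied twice, so it is stated for general sequences.

**Lemma 6.** Suppose that:

1. $a_n,b_n$ are analytic and $\prec1$ for $|\operatorname{Re}w|\le L$, $0\le\operatorname{Im}w\le\frac14$;
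2. on $[-L,L]$, $|a_n|=1$ and $0\le\lambda_n\equiv a_nb_n\le Ce^{|s|/2}$;
3. (A.11) holds with $P_\theta$ in place of $P$, where $\theta\to1$, for $v\in[\frac12,2]$, $|t|\le L/2$ and $|\xi|\le2\delta L$, the integrals being over $[-L,L]$;
4. the linear functionals $W_n$ satisfy (A.4), and $W_n(P_\theta\psi)\to W(\psi(\cdot-i))$ for each packet of variance one.

Then $a_n$ and $b_n$ are bounded, uniformly in $n$, on compact subsets of $0\le\operatorname{Im}w\le\frac18$. In the interior they converge to functions $a,b$ whose boundary values are the solution for $W$. The functions $\lambda_n$ converge locally uniformly in $|\operatorname{Im}w|<\frac18$ to an analytic $\lambda$, and $\lambda=|b|$ a.e. on the real axis.

*Proof:* Let $Y(w)$ be either $a_n(w)e^{-w^2/2}$ or $b_n(w)e^{-w^2/2}$, and let $\hat Y(\xi)=\int_{-L}^LY(s)e^{-i\xi s}ds$. By hypothesis 2, $|\hat Y|\le C$. For $-\delta L\le\xi\le0$ we have the better bound

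$$|\hat Y(\xi)|\le Ce^{-|\xi|/2}+CN^{-\gamma/2}. \tag{A.14}$$

Indeed, let $\psi_\xi$ be the packet with center $0$, variance $1$ and frequency $\xi$. For $a_n$, apply hypothesis 3 to $P_\theta^{-2}\psi_\xi$. For $b_n$, apply it to $\psi_{-\xi}$ and conjugate. In both cases (A.4) and (A.10) bound the other two terms.

Now let $\operatorname{Im}w=\frac18$ and $|\operatorname{Re}w|\le L-1$. Apply Cauchy's formula, on the rectangle of hypothesis 1, to $Y(\zeta)e^{i\delta L(\zeta-w)}$. The top contributes $N^{-\delta/8+o(1)}$, and the ends are negligible. Writing the kernel on the bottom as a Fourier integral, we get
$$Y(w)=\frac1{2\pi}\int_{-\delta L}^\infty\hat Y(\xi)e^{i\xi w}d\xi+o(1).$$
This is bounded, by (A.14). Since $Y$ is also bounded on the real axis, the maximum principle gives the first assertion. The function $\lambda_n$ is real on the axis, so by reflection it is locally bounded on both sides.

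Pass to a subsequence along which $a_n$, $b_n$ and $\lambda_n$ converge in the open strips, so that $ab=\lambda$. The boundary values of $a$ and $b$ are the local weak-star limits of those of $a_n$ and $b_n$. Thus $|a|\le1$ and $|b|\le\lambda$ a.e. Together with $ab=\lambda$ this gives $|b|=\lambda$, and hence (II.1).

Let $n\to\infty$ in hypothesis 3, and replace $\psi$ by $\psi(\cdot+i)$, which is a multiple of a packet. The result is (II.2). By Lemma 1 the limit does not depend on the subsequence. □

For the functions of Lemma 4, only the upper bound in hypothesis 2 is missing. It is obtained by rescaling at a maximum, in the manner of [7].

**Lemma 7.** $\lambda_n(s)\le Ce^{|s|/2}$ for $|s|\le L^2$.

*Proof:* Suppose not. Along a subsequence the maximum of $\lambda_n(s)e^{-|s|/2}$, attained at $s_n$, tends to infinity. Put $\Lambda=\lambda_n(s_n)$. Then $\Lambda\to\infty$, and $|s_n|\le2\log\Lambda=o(L)$ by Lemma 4. Choose $\tau\sim\frac12\log\Lambda$ so that $2\tau-\tau^2/\Omega^2=\log\Lambda$, and define
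$$\tilde a_n(w)=e^{i\tau w}a_n(s_n+w),\qquad\tilde b_n(w)=\Lambda^{-1}e^{-i\tau w}b_n(s_n+w).$$
These satisfy hypotheses 1 and 2 of Lemma 6, and $\tilde\lambda_n(0)=1$.

With $\theta=1-\tau/\Omega^2$ we have $P(e^{i\tau w}\psi)=\Lambda^{1/2}e^{i\tau w}P_\theta\psi$. So (A.11), divided by $\Lambda$, gives hypothesis 3 with
$$\tilde W_n(\psi)=\Lambda^{-1/2}\,W_n\big(e^{i\tau(\cdot-s_n)}\psi(\cdot-s_n)\big).$$
This functional satisfies (A.4) with a constant that is $O(\Lambda^{-1/2}\log^3\Lambda)$. Hypothesis 4 therefore holds with $W=0$. By Lemmas 6 and 1, $\tilde\lambda_n(0)\to0$, a contradiction. □

*Proof of Theorems 1 and 2:* Lemma 6 now applies to the functions of Lemma 4. So a solution for $W$ exists almost surely, and it is unique by Lemma 1. It is a measurable function of $W$, since its graph is a Borel set.

If $\lambda\equiv0$, then $b=0$, and (II.2) gives $W(\psi_\xi)\to0$ as $\xi\to+\infty$. These variables all have the same nondegenerate normal law, so this has probability zero.

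Fix a real $s_0$, and let $2k\ge0$ be the order of vanishing of $\lambda$ there. Take a small closed disc about $s_0$ containing no other zero of $\lambda$. By Hurwitz's theorem, $\lambda_n$ eventually has $2k$ zeros in the disc, and they tend to $s_0$. A zero of $a_n$ is not real, and both it and its conjugate are zeros of $\lambda_n$. Thus, in the upper half disc,
$$a_n(w)=a_n^0(w)\prod_j\frac{w-\zeta_j}{w-\bar\zeta_j},$$
with at most $k$ factors, $\zeta_j\to s_0$, and $a_n^0$ free of zeros.

On the diameter $|a_n^0|=1$. On the semicircle the product tends to one, and both $a_n$ and $1/a_n=b_n/\lambda_n$ are bounded. Hence $a_n^0$ and $1/a_n^0$ are bounded in the half disc and, by reflection, in the whole disc. By Vitali's theorem $a_n^0$ converges inside the disc to an analytic continuation of $a$, which has modulus one on the axis.

So $a=e^{i\Theta}$ with $\Theta$ real analytic, and $b=\lambda e^{-i\Theta}$. If $s_0\notin\mathcal Z$ there are no factors, and we have Theorem 2(b). In any case each factor adds at most $2\pi$ to the variation of $\Theta_n$, and we have Theorem 2(c). Theorem 2(a) is in Lemma 4.

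Translating $W$ translates the solution. Replacing $W$ by $e^{i\phi}W$ replaces $(a,b)$ by $(e^{i\phi}a,e^{-i\phi}b)$. Neither operation changes the law of $W$. This proves Theorem 1(a) and the first part of 1(b), and 1(c) follows from stationarity.

Finally, if $\Theta'(0)$ were a.s. constant, then by stationarity $a$ would be a pure exponential. Both terms on the left of (II.2) would then tend to zero for $\psi=\psi_\xi$ as $\xi\to-\infty$. As before, this has probability zero. □

*Proof of Corollary 1:* Almost surely $0\notin\mathcal Z$. Write $\Theta_n(0)=2\pi U_n$ modulo $2\pi$, with $0\le U_n<1$. By Theorems 1 and 2, $U_n\to U$, which is uniform and independent of $\Theta'(0)$, and $\Theta_n'\to\Theta'$ uniformly near $0$. Solving the equation in Theorem 2(a) gives, in the original units,
$$\frac{y_j-x_0}h=(j-U_n)\Big(1-\frac{\Theta'(0)+o(1)}{\Omega^2}\Big).$$
The three limits follow from this and the formula for the weights. The count follows from Theorem 2(a) and (c). □

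*Proof of Corollary 2:* Let $A=(-\infty,0]$ and $\Gamma=\varphi*(1_AG)-1_Af$. Since $D=0$ at the sites,
$$G(A)-\mu(A)=\int\frac\Gamma f\,d\mu .$$
By the bounds on $G$ in the proof of Lemma 3, $|\Gamma(x)|\le Ce^{-x^2/2}$ and the variation of $\Gamma$ is bounded. So (A.3) and Lemma 3 give
$$G(A)-\mu(A)=\int\Gamma\,dx+O(N^{-1/3})=\int\big(\Phi(y)-1_{y>0}\big)\,G(dy)+O(N^{-1/3}),$$
where $\Phi$ is the normal distribution function.

Choose $s_1>0$ so that $[-s_1,s_1]$ misses $\mathcal Z$. Sites with $|y|>s_1\Omega$ contribute $o(\Omega^{-2})$. The others have positions $2\pi(j-U_n)/\Omega$ and masses $2\pi/\Omega$, each with relative error $O(\Omega^{-2})$. The integrand is odd, and is smooth except for a jump of $-1$ at the origin. Applying the midpoint rule on each side,
$$G(A)-\mu(A)=\frac{2\pi}\Omega\Big(\frac12-U_n\Big)+O(\Omega^{-2}).$$
Multiply by $N/n=\sigma\alpha_0(x_0)$. □

### IV. Equal Weights

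*Proof of Theorem 3:* Let $\tilde G$ be obtained from $F$ as $G$ was from $\hat F_n$. Let $t_k$ be the ratio of $\varphi*\tilde G$ to $f$ at the $k$th observation. Since $\sum(t_k-1)=N\int D\,d\tilde G$, the loss in log likelihood is exactly

$$\sum_{k=1}^n(t_k-1-\log t_k)+N\int|D|\,d\tilde G . \tag{A.15}$$

For (a), work on the probability space of Lemma 2. Both terms of (A.15) are nonnegative, so each is at most $\Delta_n$. The first shows that eventually every $t_k\le2$. Hence $\tilde G$ has bounded mass on unit intervals in $[-R,R]$.

Cover $\mathcal Z\cap[-T,T]$ by finitely many open intervals of total length $\epsilon$. After dilation by $\Omega$ they carry $\tilde G$-mass at most $C\epsilon\Omega+O(1)$. On the rest of $E_n$, (A.6) and Theorem 2(b) give $N|D|\ge c/\Omega$, with $c$ depending on $\epsilon$ and $\eta$. The mass there is at most $\Omega\Delta_n/c$. As $\epsilon$ is arbitrary, $\tilde G$ gives mass $o(\Omega)$ to $E_n$, which is (a).

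For (b), with probability tending to one every interval of length $\sigma$ in $[0,1]$ contains between $cn\sigma$ and $Cn\sigma$ observations. The first two paragraphs of the proof of Lemma 3 then give $\hat\alpha_n\ge c$ on $[0,1]$.

Take $F=\lfloor n\hat F_n\rfloor/n$. This belongs to the equal-weight sieve. It is supported on the sites, so the second term of (A.15) vanishes. Also
$$|\varphi_\sigma*F-\hat\alpha_n|\le n^{-1}\int|\varphi_\sigma'|\le\frac1{n\sigma},$$
so the first term is at most $C/(n\sigma^2)$. An equal-weight maximizer loses no more than this, and (a) applies. □
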